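# Out of pigeonholes: A log-normal threshold for stochastic gradient bandits with infinitely many actions

Claude

*Autonomous unpublished manuscript*

## Abstract

With finitely many actions, the stochastic gradient bandit algorithm reaches optimality almost surely for every constant learning rate and every initialization. We show that with countably many actions, the outcome depends on the tail of the initial policy. Starting from $\pi_1(a)\propto e^{-(\log a)^\alpha}$ with $\alpha>2$, or from a geometric policy, the expected reward converges almost surely to its supremum. This holds for every bandit with bounded rewards and every learning rate, without a reward gap or an optimal action. For $1<\alpha<2$, and for every power law, each learning rate fails almost surely on some bandit. Both statements follow from one criterion, which is necessary and sufficient for convergence to be robust to polynomial reweighting of the initial policy.

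## 1 Introduction

The gradient bandit algorithm [13, Section 2.8] is REINFORCE [14] with one state and one softmax parameter per action. It uses no exploration bonus. Mei et al. [11] proved that it nevertheless converges almost surely to the optimal action for any constant learning rate, and Robertson et al. [12] extended this to tied rewards and finite-horizon Markov decision processes (MDPs). The initialization plays no role in either result.

The argument of [11] starts from the pigeonhole principle, and then eliminates actions one by one from the worst upward. Both steps need a finite action set. The algorithm does not: it is well defined on any countable set, such as the integers or all finite strings, once the initial policy is a probability distribution. We ask whether the guarantee survives in this setting, and find that:

> *With countably many actions, the guarantee holds for all constant learning rates from some initial policies and for none from others. The boundary lies at log-normal tails.*

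Three difficulties are new. **(1)** There may be no best action, no worst action and no gap, so elimination can neither start nor finish. **(2)** The update conserves the sum of the logits. With finitely many actions, this forces some logit up when the others go down. With infinitely many, the gain can be spread over more and more actions. **(3)** Fresh poor actions are tried forever, and each has a chance of a lucky run.

We prove the following.

- **(i)** From every initial policy, every action is sampled infinitely often. If one action is optimal by a positive gap, its probability tends to one (Lemma 1, Theorem 1).
- **(ii)** If an explicit index $h$ of the initial policy is infinite, the expected reward converges to its supremum on every bandit (Theorem 2).
- **(iii)** If $h=0$, convergence fails on some bandit, however small the learning rate. If $h<\infty$, it fails after the initial probabilities are changed by polynomial factors (Theorem 3).

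## 2 Setting and Background

The actions are $a\in\mathbb N=\{1,2,\dots\}$. Each has a reward distribution on $[-1,1]$ with mean $r(a)$. Let $r^*=\sup_a r(a)$.

**The gradient bandit algorithm.** Fix $\eta>0$ and deterministic initial logits with $\sum_a e^{\theta_1(a)}<\infty$. Label the actions so that $\theta_1(1)\ge\theta_1(2)\ge\cdots$. Write
$$Z_t(\mathcal A)=\sum_{a\in\mathcal A}e^{\theta_t(a)},\qquad Z_t=Z_t(\mathbb N),\qquad \pi_t(a)=e^{\theta_t(a)}/Z_t .$$
In round $t$ the algorithm samples $a_t\sim\pi_t$, observes an independent reward $R_t$ of that action, and sets
$$\theta_{t+1}(a)=\theta_t(a)+\eta\,(I_t(a)-\pi_t(a))\,R_t,\qquad I_t(a)=\mathbb 1\{a_t=a\}.$$
Each update has $\ell^1$ norm at most $2\eta$ and sum zero. Hence $Z_t<\infty$, and
$$\sum_a\big(\theta_t(a)-\theta_1(a)\big)=0. \tag{1}$$
We study the expected reward $J_t=\sum_a\pi_t(a)r(a)$.

**Known results.** For finitely many actions, almost sure convergence was proved for small learning rates in [10], for all learning rates in [11], and with ties in [12]. The last paper also shows that every action is sampled infinitely often. There are analogues for linear features [9] and for a diffusion model [6]. The expected regret, in contrast, is sensitive to the learning rate [2, 6, 7, 8]. All of these results assume finitely many actions. Infinite action sets are usually handled by algorithms designed for them, as in [3].

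We borrow several tools. The comparison of cumulative progress with cumulative noise comes from [10, 11]. The conservation law and the inverse weights $e^{-\theta_t(a)}$ are used in [6, 8], and small powers of the weights in [6]. The clock below is modelled on the continuous-time embedding of urns [1].

## 3 Asymptotic Convergence with Countably Many Actions

All results in this section hold for every constant $\eta>0$. Complete proofs are in the appendices.

### 3.1 Exploration Without the Pigeonhole Principle

Define the *clock*
$$\delta_t=1/Z_t,\qquad s_t=\sum_{u<t}\delta_u .$$
Since $\pi_t(a)=e^{\theta_t(a)}\delta_t$, each action is sampled at a clock rate equal to its own weight $e^{\theta_t(a)}$.

**Lemma 1.** *Almost surely, $s_t\to\infty$ and every action is sampled infinitely often.*

**Lemma 2.** *Almost surely, $\limsup_t J_t=r^*$.*

**Proof sketch.** In bounded clock time, the logits lose only a bounded total amount. By (1) they also gain only a bounded amount, so $Z_t$ stays bounded and the clock cannot stop. If $J_t$ stayed a fixed distance below some $r(a)$, the weight of $a$ would blow up in finite clock time.

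The remaining question is whether the algorithm keeps the near-optimal policies that it finds.

### 3.2 Warm up: Convergence with a Reward Gap

**Theorem 1.** *Suppose that $\Gamma:=r(a^*)-\sup_{a\ne a^*}r(a)>0$ for some action $a^*$. Then, from every initial policy, $\pi_t(a^*)\to1$ almost surely.*

**Proof sketch.** Restart at a time when $\pi_t(a^*)$ is close to one. Control all other actions together through the Euclidean norm of their upward displacements. This norm grows more slowly than $\theta_t(a^*)$.

### 3.3 Convergence on Every Bandit

Define
$$H_n=\frac1n\sum_{a\le n}\log\frac{\pi_1(a)}{\pi_1(n)},\qquad h=\liminf_{n\to\infty}\frac{H_n}{\log n}\in[0,\infty]. \tag{2}$$
Thus $H_n$ is the average height of the first $n$ logits above the $n$-th. It has the form of Hill's tail statistic [5].

**Theorem 2.** *If $h=\infty$, then on every bandit, $J_t\to r^*$ almost surely.*

**Proof sketch.** By the time action $n$ starts to be sampled, the poor actions among the first $n$ have been pushed down to about its level. By (1), some good action then lies about $H_n$ above that level. A poor action gains height $x$ by luck with probability exponentially small in $x$, so the luckiest of them gains $O(\log n)$. When $H_n\gg\log n$, none of them catches up.

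Poor actions have negative drift only while $J_t$ exceeds their means. We handle the other rounds by charging them to the variance of $r$ under $\pi_t$, whose cumulative sum we bound.

### 3.4 Failure Mode of Heavy-Tailed Initial Policies

Say that $\theta_1$ *fails at $\eta$* if there are a bandit with pairwise distinct means and a constant $c_0>0$ such that $\liminf_t J_t\le r^*-c_0$ almost surely. By Lemma 2, $J_t$ then oscillates forever.

A *polynomial reweighting* of $\theta_1$ is a nonincreasing sequence $\theta_1'$ with $\sum_a e^{\theta_1'(a)}<\infty$ and $|\theta_1'(a)-\theta_1(a)|=O(\log(a+1))$.

**Theorem 3.**

*(a) If $h=0$, then $\theta_1$ fails at every $\eta>0$.*

*(b) If $h<\infty$, then some polynomial reweighting of $\theta_1$ fails at every $\eta>0$.*

**Proof sketch.** Give an action a small deterministic reward $-d(a)$. Its inverse weight then moves at clock speed about $\eta d(a)$, apart from a term common to all actions. We choose these speeds so that a positive fraction of the first $n$ actions reach the same weight at the same clock time.

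At that moment, (1) prevents any good action from having a large lead, and a lucky run of height $O(\log n)$ suffices to overtake them all. Among $\sqrt n$ noisy poor actions, one makes such a run at the right time. We repeat this construction at infinitely many scales.

**Corollary 1.** *Fix $\eta>0$. The following are equivalent:*

1. *$h=\infty$.*
2. *From every polynomial reweighting of $\theta_1$, and on every bandit, $J_t\to r^*$ almost surely.*

*Proof.* A polynomial reweighting changes $H_n$ by $O(\log n)$. Apply Theorems 2 and 3(b). ∎

## 4 Examples

Approximating the sum in (2) by an integral gives the following.

| $\pi_1(a)\propto$ | Asymptotics of $H_n$ | $h$ | Outcome at each $\eta$ |
|---|---|---|---|
| $e^{-a^\alpha}$, $\alpha>0$ | $\frac{\alpha}{1+\alpha}n^\alpha$ | $\infty$ | converges on every bandit |
| $e^{-(\log a)^\alpha}$, $\alpha>2$ | $\alpha(\log n)^{\alpha-1}$ | $\infty$ | converges on every bandit |
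| $e^{-(\log a)^2}$ | $2\log n$ | $2$ | a polynomial reweighting fails |
| $e^{-(\log a)^\alpha}$, $1<\alpha<2$ | $\alpha(\log n)^{\alpha-1}$ | $0$ | fails |
| $a^{-\alpha}$, $\alpha>1$ | $\alpha$ | $0$ | fails |

**Failure needs no regularity.** Let $\bar\theta_n$ be the mean of the first $n$ initial logits. Then $\bar\theta_{n-1}-\bar\theta_n=H_n/(n-1)$ and $\theta_1(n)\le\bar\theta_n$. So $h>0$ implies $\pi_1(n)\le e^{-c\log^2 n}$ for some $c>0$ and all large $n$. Every initial policy that satisfies no such bound fails.

**Policies on strings.** Suppose that $\pi_1$ generates a string token by token, from a stop token and at least two other tokens, with all next-token probabilities at least $c>0$. At least $2^\ell$ strings then have probability at least $c^{\ell+1}$. So $\pi_1(n)$ is bounded below by a power law, and $h=0$. With one logit per string, every such initial policy fails.

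## 5 Conclusions and Future Directions

Convergence at arbitrary learning rates extends to every countable bandit with bounded rewards, provided that the initial policy is suitably chosen. A geometric distribution suffices. From a power law, no constant learning rate gives the same guarantee.

**Limitations.** The bandit in Theorem 3 depends on $\eta$, and its supremum $r^*$ is not attained. The failure concerns the last iterate, and we make no claim about time averages. For $0<h<\infty$, we settle convergence that is robust to reweighting, but not convergence from each individual policy. We give no convergence rates.

## Appendix A: Asymptotic Convergence

Let $\mathbb E_t$ denote expectation given the history before round $t$, and write $\Delta F_t=F_{t+1}-F_t$. Note that $s_{t+1}$ is known before round $t$. The supporting Lemmas 5–8 are in Appendix C.

The update gives $|\Delta\theta_t(a)|\le\eta$ and
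$$\begin{aligned}
\mathbb E_t\Delta\theta_t(a)&=\eta\pi_t(a)(r(a)-J_t),\qquad \mathbb E_t|\Delta\theta_t(a)|\le2\eta\pi_t(a),\\
\mathbb E_t(\Delta\theta_t(a))^2&\le\eta^2\pi_t(a)(1-\pi_t(a)).
\end{aligned}\tag{3}$$
For $|y|\le1$ we have $e^y\le1+y+y^2$ and $|e^y-1|\le2|y|$. So for $|q|\eta\le1$,
$$\mathbb E_te^{q\Delta\theta_t(a)}\le1+q\eta\pi_t(a)\big(r(a)-J_t+q\eta\big),\qquad \mathbb E_t\big|e^{q\Delta\theta_t(a)}-1\big|\le4\pi_t(a). \tag{4}$$

### Proof of Lemma 1

Let $V_t=\sum_a(\theta_1(a)-\theta_t(a))^+$. By Lemma 7, $\mathbb E_t\Delta V_t\le2\eta e^\eta Z_1\delta_t$. For each integer $S$, apply Lemma 5 up to the first $t$ with $s_{t+1}>S$. This shows that $\sup_tV_t<\infty$ almost surely on $\{s_\infty<\infty\}$.

By (1), $\theta_t(a)\le\theta_1(a)+V_t$, so $Z_t\le Z_1e^{V_t}$. But bounded $Z_t$ forces $s_\infty=\infty$. Hence $s_\infty=\infty$ almost surely.

By the conditional Borel–Cantelli lemma [4, Corollary 5.29], almost surely, $a$ is sampled finitely often if and only if $\sum_t\pi_t(a)<\infty$. On that event $\theta_t(a)$ is bounded, as in [11, Lemma 1], because $|\Delta\theta_t(a)|\le\eta(I_t(a)+\pi_t(a))$. Then $\sum_t\pi_t(a)=\sum_te^{\theta_t(a)}\delta_t=\infty$, a contradiction. ∎

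### Proof of Lemma 2

Fix an action $a$, a time $T$ and $\varepsilon\in(0,1)$. Let $\rho$ be the first $t\ge T$ with $J_t>r(a)-2\varepsilon$. It suffices to show that $\rho<\infty$ almost surely.

Put $p=\min\{1,\varepsilon/\eta\}$ and $Y_t=e^{-p\theta_t(a)}$. For $T\le t<\rho$, (4) gives
$$\mathbb E_t\Delta Y_t\le-p\eta\varepsilon\,Y_t^{1-1/p}\delta_t .$$
So the stopped process is a nonnegative supermartingale. Almost surely it is bounded, and $\sum_{T\le t<\rho}Y_t^{1-1/p}\delta_t<\infty$. Since $1-1/p\le0$, it follows that $\sum_{t<\rho}\delta_t<\infty$. By Lemma 1, $\rho<\infty$. ∎

### Proof of Theorem 1

Let $q_t=1-\pi_t(a^*)$, so that $r^*-2q_t\le J_t\le r^*-\Gamma q_t$. For small $\zeta>0$, let $\tau$ be the first $t$ with $q_t/(1-q_t)\le\zeta$. It is finite by Lemma 2. Let $\rho$ be the first $t\ge\tau$ with $q_t>\Gamma/4$. For $\tau\le t<\rho$, we have $q_t\le1/2$, and every action other than $a^*$ has nonpositive drift.

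With $L=2\eta/\Gamma$, define
$$\psi_t=\Big(L^2+\sum_{a\ne a^*}\big[(\theta_t(a)-\theta_\tau(a))^+\big]^2\Big)^{1/2},\qquad F_t=\theta_t(a^*)-\psi_t .$$
The inequality $[(x+y)^+]^2\le(x^+)^2+2x^+y+y^2$ and (3) give $\mathbb E_t\Delta(\psi^2)_t\le\eta^2q_t$. By concavity of the square root, $\mathbb E_t\Delta\psi_t\le\eta^2q_t/(2L)$. Also $(\Delta\psi_t)^2\le\sum_{a\ne a^*}(\Delta\theta_t(a))^2$. Therefore
$$\mathbb E_t\Delta F_t\ge\eta\Gamma q_t/4,\qquad \mathbb E_t(\Delta F_t)^2\le4\eta^2q_t,\qquad|\Delta F_t|\le2\eta .$$

Apply Lemma 6 with $b=16\eta/\Gamma$. With probability at least $1-\zeta^{1/(2b)}$, we have $F_t-F_\tau\ge\frac12\log\zeta$ throughout $[\tau,\rho]$. On that event,
$$\frac{q_t}{1-q_t}\le\zeta e^{L-(F_t-F_\tau)}\le e^L\sqrt\zeta .$$
For small $\zeta$, this forces $\rho=\infty$ and $\limsup_t q_t\le e^L\sqrt\zeta$. Let $\zeta\to0$. ∎

### Proof of Theorem 2

Fix $\varepsilon\in(0,1)$ and put
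$$p=\min\{1,\varepsilon/\eta\},\qquad \mathcal D_i=\{a:r(a)\le r^*-i\varepsilon\},\qquad v_t=\sum_a\pi_t(a)(r(a)-J_t)^2 .$$
Normalize $\theta_1(1)=0$, and let $x_a=-\theta_1(a)$. For a large integer $k$, define
$$n=\#\{a:x_a\le k\},\qquad P=P_k=kn,\qquad M=\frac1n\sum_{a\le n}(k-x_a)\le k .$$
Constants $C$ do not depend on $k$. Call an event *likely* if it has probability $1-O(P^{-2})$. Since $P\ge k$, these failure probabilities are summable in $k$.

**Step 0: consequences of $h=\infty$.** We claim that
$$M/\log P\to\infty,\qquad\text{and}\qquad\sum_{m>n}e^{k-x_m}\le2P\ \text{ for large }k. \tag{5}$$
If $n\ge\sqrt k$, then $M\ge H_n$ and $\log P\le3\log n$. Otherwise $M\ge k/n\ge\sqrt k$ and $\log P\le2\log k$. This proves the first claim.

For $m>n$ we have $mH_m\le m(x_m-k)+nM$. So for $m>P$, we get $x_m-k\ge H_m-1\ge2\log m$. The terms with $n<m\le P$ are each at most $1$. This proves the second claim.

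Now add $k$ to all logits. This leaves the policies unchanged and multiplies the clock by $e^{-k}$. The first $n$ initial logits are now nonnegative with mean $M$, and the other actions have total initial weight at most $2P$.

Let $\sigma$ be the first $t$ with $s_{t+1}>P^{-3}$. It is finite by Lemma 1. We will show that the following is likely:
$$r^*-J_t\le7\varepsilon\quad\text{whenever }P^{-4}\le s_t\le P^{-3}. \tag{6}$$

**Step 1: the tail barely moves.** Let $U_t=\sum_{a>n}|\theta_t(a)-\theta_1(a)|$. While $U_t\le1$, the actions beyond $n$ have total weight at most $2eP$, so $\mathbb E_t\Delta U_t\le4e\eta P\delta_t$. By Lemma 5, it is likely that $U_t\le1$ for all $t\le\sigma$.

**Step 2: the cumulative variance is small.** Apply Lemma 7 with $\ell(a)=\min\{\theta_1(a),0\}$. Since $\sum_a e^{\ell(a)}\le3P$, its process $V$ satisfies $\mathbb EV_{t\wedge\sigma}\le C$.

The process $\sum_ar(a)(\theta_t(a)-\theta_1(a))$ has drift $\eta v_t$. By (1), it is at most
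$$2\sum_a(\theta_1(a)-\theta_t(a))^+\le2(nM+V_t).$$
Hence
$$\mathbb E\sum_{t<\sigma}v_t\le CP. \tag{7}$$

**Step 3: the poor actions become light early.** Put $\beta=P^{8+3/p}$. Let $\tau$ be the first $t$ with $Z_t(\mathcal D_3)\le\beta$ or $t=\sigma$. Fix an action $a^\circ\notin\mathcal D_1$, independently of $k$, and set
$$y_t=e^{\theta_t(a^\circ)},\qquad f_t=\max\{1,(\beta/y_t)^p\}.$$
By (5), $f_1=1$ for large $k$. By (4), $\mathbb E_t|\Delta f_t|\le4f_ty_t\delta_t$. For $t<\tau$ there are two cases.

- Suppose $J_t\ge r^*-2\varepsilon$. Then $v_t\ge\varepsilon^2\beta\delta_t$. Either $y_t\ge e^\eta\beta$, in which case $\Delta f_t=0$, or $f_ty_t\le e^\eta\beta$.
- Suppose $J_t<r^*-2\varepsilon$. Then $v_t\ge\varepsilon^2y_t\delta_t$. Either $y_t\le e^{-\eta}\beta$, in which case (4) with $q=-p$ gives $\mathbb E_t\Delta f_t\le0$, or $f_t\le e$.

In every case $\mathbb E_t\Delta f_t\le Cv_t$. By (7) and Lemma 5, it is likely that $\max_{t\le\tau}f_t\le P^3$ and $\sum_{t<\sigma}v_t\le P^3$. For $t<\tau$ we then have
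$$v_t\ge\varepsilon^2\min\{y_t,\beta\}\,\delta_t=\varepsilon^2\beta f_t^{-1/p}\delta_t\ge\varepsilon^2P^8\delta_t .$$
Thus $s_\tau\le\varepsilon^{-2}P^{-5}<P^{-4}$, and all rounds in (6) lie in $(\tau,\sigma]$. It remains to treat the event $\{\tau<\sigma\}$, on which $Z_\tau(\mathcal D_3)\le\beta$.

**Step 4: some good action is always heavy.** Let $\varphi$ equal $0$ below $r^*-4\varepsilon$ and $1$ above $r^*-3\varepsilon$, and be linear in between. Write $\varphi_a=\varphi(r(a))$. By Lemmas 8 and 6, it is likely that
$$\sum_a\varphi_a(\theta_t(a)-\theta_\tau(a))\ge-C\log P\quad\text{for all }t\ge\tau.$$
Every action with $\varphi_a<1$ lies in $\mathcal D_3$, so it has $\theta_\tau(a)\le\log\beta$. Using Step 1, (1) and (5), for $\tau\le t\le\sigma$,
$$\begin{aligned}
\sum_{a\le n}\varphi_a(\theta_t(a)-\log\beta)
&\ge\sum_{a\le n}(\theta_\tau(a)-\log\beta)-C\log P-2\\
&\ge n(M-\log\beta)-C\log P-3\ \ge\ nM/2 .
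\end{aligned}$$
Some term on the left is at least $M/2$. Its action lies outside $\mathcal D_4$, so
$$Z_t(\mathbb N\setminus\mathcal D_4)\ge e^{M/2}. \tag{8}$$

**Step 5: the poor actions stay light.** Let
$$\Phi_t=\sum_{a\in\mathcal D_6,\ a\le n}\big(e^{\theta_t(a)}/\beta\big)^p,$$
so that $\Phi_\tau\le n$. Let $\rho$ be the first $t\ge\tau$ at which $\Phi_t>P^3$, or (8) fails, or $t=\sigma$. Consider $\tau\le t<\rho$.

If $J_t\ge r^*-5\varepsilon$, then (4) gives $\mathbb E_t\Delta\Phi_t\le0$. Otherwise (8) gives $v_t\ge\varepsilon^2e^{M/2}\delta_t$. Every weight in $\Phi_t$ is at most $\beta P^{3/p}$, so (4) and (5) give
$$\mathbb E_t\Delta\Phi_t\le4P^3\beta P^{3/p}\delta_t\le v_t .$$
By (7) and Lemma 5, it is likely that $\Phi_t\le P^3$ on $[\tau,\rho]$. Together with Step 4, this gives $\rho=\sigma$. Then, throughout $[\tau,\sigma]$,
$$\pi_t(\mathcal D_6)\le\big(n\beta P^{3/p}+2eP\big)e^{-M/2}\le\varepsilon/2 .$$
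Since $r^*-J_t\le6\varepsilon+2\pi_t(\mathcal D_6)$, this proves (6).

**Conclusion.** By Borel–Cantelli, almost surely (6) holds for all large $k$. In the unshifted clock, it covers the interval $[e^kP_k^{-4},e^kP_k^{-3}]$. The right endpoints tend to infinity, by (5) and $M\le k$. Each interval starts no later than the previous one ends, because $P_{k+1}\ge P_k\ge e$. So these intervals cover a half-line.

By Lemma 1, $r^*-J_t\le7\varepsilon$ for all large $t$. Let $\varepsilon\to0$ along a sequence. ∎

## Appendix B: Failure of Convergence

Throughout, $h<\infty$ and $w_a=e^{\theta_1(a)}$.

### B.1 Choice of scales

**Lemma 3.** *For each $\xi\in(0,1)$, infinitely many $n$ satisfy both $H_n\le(h+\xi)\log n$ and $\sum_{a>n}w_a\le n^2w_n$.*

*Proof.* Let $\alpha=1+\xi/3$ and $T_j=\sum_{a\ge j}w_a$. Take a large $n_0$ with $H_{n_0}\le(h+\xi/3)\log n_0$. Let $n$ be the first $j\ge n_0$ with $T_{j+1}\le j^\alpha w_j$.

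For $n_0\le j<n$ we have $T_j\le(1+j^{-\alpha})T_{j+1}$. The product $C=\prod_{j\ge1}(1+j^{-\alpha})$ is finite and $T_j\to0$. Hence $n$ is finite, and $T_{n_0}\le CT_n\le2Cn^\alpha w_n$.

If $n=n_0$, we are done. Otherwise $n_0w_{n_0}\le T_{n_0}$, and Jensen's inequality gives
$$H_n=\frac{n_0}{n}H_{n_0}+\frac1n\sum_{a\le n}\log\frac{w_{\max\{a,n_0\}}}{w_n}\le H_{n_0}+\log\frac{2T_{n_0}}{nw_n}\le H_{n_0}+\frac\xi3\log n+\log(4C).$$
This suffices when $n_0$ is large. ∎

Fix $\eta$ and define the constants
$$c=\frac{1-e^{-\eta/2}}{20},\qquad L=2e^\eta,\qquad\kappa=\frac{2(L+1)}{c^2},\qquad\varepsilon=\frac1{18\kappa},$$
$$p=\min\Big\{\frac{\varepsilon}{2h+8},\frac1\eta\Big\},\qquad g=\frac{p\eta}{48}.$$
Call $n$ *admissible* if $\sum_{a>n}w_a\le n^2w_n$ and one of the following holds:

- **(A)** $H_n\le(\varepsilon/4)\log n$.
- **(B)** $H_n\le(h+1)\log n$, and $\theta_1$ is constant on $(n/2,n]$.

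If $h=0$, Lemma 3 gives infinitely many admissible $n$ of type (A).

For Theorem 3(b), take scales $n_j$ from Lemma 3 with $\xi=1/2$ and $n_{j+1}\ge2n_j$. For $a\in(n_j/2,n_j]$, lower $\theta_1(a)$ to $\theta_1(n_j)$. The change is at most $n_jH_{n_j}/a\le2H_{n_j}=O(\log(a+1))$. This is therefore a polynomial reweighting, and it does not depend on $\eta$. For the new logits, with the number $h$ left unchanged, every $n_j$ is admissible of type (B).

It remains to prove failure whenever there are infinitely many admissible scales.

### B.2 One stage of the construction

We use two kinds of action. A *decoy* $a$ has rewards $\pm1$ with mean $-g(1+1/a)$. A *quiet* action $a$ has a deterministic reward $-d(a)\le0$.

Suppose that actions $1,\dots,m$ have been fixed, each a decoy or a quiet action with $d(a)>0$. For a large admissible $n$, normalize $\theta_1(n)=0$, and put $X_t(a)=e^{-\theta_t(a)}$ and $S=n^2$. Define the sets of actions
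$$\mathcal B=(m,m+\lceil\sqrt n\rceil],\qquad\mathcal N=(m+\lceil\sqrt n\rceil,n],\qquad\mathcal T=(n,\infty).$$
Let $\mathcal C=\mathcal N$ in case (A), and $\mathcal C=(n/2,n]$ in case (B). In both cases $\mathcal C\subseteq\mathcal N$ and $|\mathcal C|\ge n/2$.

Make the actions in $\mathcal B$ decoys. Make those in $\mathcal N\cup\mathcal T$ quiet, with
$$d(a)=\frac{1-X_1(a)}{\eta S}\ \text{ on }\mathcal C,\qquad d(a)=\frac{2-X_1(a)}{\eta S}\ \text{ on }\mathcal N\setminus\mathcal C,\qquad d(a)=0\ \text{ on }\mathcal T .$$

**Lemma 4.** *As $n\to\infty$ through admissible values, with probability tending to one there is a round $t\ge n$ in which the decoys have total probability at least $1/2$.*

*Proof.* Put $\gamma=n^{-\varepsilon}$. Constants $C,c'>0$ do not depend on $n$, and "w.h.p." means with probability $1-o(1)$. Every action has a nonpositive mean, and its second moment is at most $|r(a)|/g$. Hence
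$$J_t\le0,\qquad\mathbb E_tR_t^2\le|J_t|/g. \tag{9}$$
For every action, $X_t(a)\pi_t(a)=\delta_t$, and so
$$\mathbb E_t|\Delta X_t(a)|\le2(e^\eta-1)\delta_t. \tag{10}$$

Let $\sigma$ be the first $t$ at which $s_{t+1}>S$ or the average of $X_t$ over $\mathcal N$ exceeds $3$. Whenever this average is at most $3$, Jensen's inequality gives $Z_t\ge|\mathcal N|/3$, so $\delta_t\le6/n$.

**Step 1: inverse weights move almost linearly.** For a quiet action, write $X_{t+1}(a)=X_t(a)e^y$ with $y=-\Delta\theta_t(a)$. Separating the term linear in $y$ gives
$$X_t(a)=X_1(a)+\eta d(a)s_t+A_t+W_t(a)+Q_t(a), \tag{11}$$
where
$$A_t=\eta\sum_{u<t}\delta_uR_u,\qquad W_t(a)=\eta d(a)\sum_{u<t}\big(X_u(a)I_u(a)-\delta_u\big).$$
The remainder has $Q_1(a)=0$ and $\Delta Q_t(a)=X_t(a)(e^y-1-y)\ge0$. In particular, $X_t(a)-A_t$ is nondecreasing.

Each $W(a)$ is a martingale, and
$$\sum_{a\in\mathcal N}\mathbb EW_\sigma(a)^2\le\frac4{S^2}\,\mathbb E\sum_{t<\sigma}\sum_{a\in\mathcal N}X_t(a)\delta_t\le\frac{12}n .$$
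Since $e^y-1-y\le Cy^2$ for $|y|\le\eta$,
$$\mathbb E_t\Delta Q_t(a)\le C\big(d(a)^2+\pi_t(a)\mathbb E_tR_t^2\big)\delta_t .$$
Let $\Lambda=\mathbb E\sum_{t<\sigma}|J_t|\delta_t\le S$. By (9), $\sum_{a\in\mathcal N}\mathbb EQ_\sigma(a)\le C(1+\Lambda)$. Averaging (11) over $\mathcal N$ at time $\sigma$ and taking expectations yields
$$0\le2-\eta\Lambda+C(1+\Lambda)/n .$$
Thus $\Lambda\le C$. By (9), $A$ has nonpositive drift, and its martingale part has second moment at most $C\Lambda/n$ at time $\sigma$.

By the inequalities of Doob and Markov, w.h.p., for all $t\le\sigma$,
$$A_t\le\gamma,\qquad\max_{a\in\mathcal N}|W_t(a)|\le\gamma,\qquad\sum_{a\in\mathcal N}Q_t(a)\le\gamma n/2. \tag{12}$$
On this event, the average of $X_t$ over $\mathcal N$ is at most $2+3\gamma<3$ for all $t\le\sigma$. So it is the clock that triggers $\sigma$, and $s_\sigma\ge S-6/n$.

Write $z_t=1+A_t$, and let $\bar X_t$ be the average of $X_t$ over $\mathcal C$. By (11) and (12),
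$$0<\bar X_t\le z_t+2\gamma,\qquad\text{and hence}\qquad A_t\ge-2. \tag{13}$$

**Step 2: the quiet actions become light together.** Define the *window* to be the set of $t\le\sigma$ with $s_t\ge(1-\gamma)S$. We claim that w.h.p.
$$Z_t(\text{quiet actions})\le n^{2h+6}\quad\text{throughout the window.} \tag{14}$$

We first bound $\bar X_t$ from below. The process $G_t=\sum_{a\in\mathcal T}(\theta_t(a)-\theta_1(a))$ has increments $-\eta\pi_t(\mathcal T)R_t$. By (9) and Lemma 6 with $b=\eta/g$, w.h.p. $G_t\ge-n$ for all $t$. By (10), Lemma 5 and a union bound, w.h.p. $X_t(a)\le n^4$ for all $a\le m+\lceil\sqrt n\rceil$ and all $t\le\sigma$. Also, on the event (12),
$$-\sum_{a\in\mathcal N\setminus\mathcal C}\theta_t(a)\le\sum_{a\in\mathcal N}X_t(a)\le3n .$$
By (1), $\sum_{a\le n}\theta_t(a)=nH_n-G_t$. Combining these facts gives $\sum_{a\in\mathcal C}\theta_t(a)\le n(H_n+5)$. By Jensen's inequality,
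$$\bar X_t\ge e^{-2(H_n+5)}. \tag{15}$$

Now let $t$ lie in the window. We bound $X_t(a)$ from below for each group of quiet actions.

- *The set $\mathcal N\setminus\mathcal C$.* By (11)–(13), $X_t(a)\ge1+z_t-3\gamma\ge1/2$.

- *The set $\mathcal C\cup\mathcal T$ in case (A).* By (15), $\bar X_t\ge5\gamma$, so $z_t\ge3\gamma$ by (13). Then (11) gives $X_t(a)\ge z_t-2\gamma\ge\gamma$.

- *The set $\mathcal C\cup\mathcal T$ in case (B).* These actions all have reward zero. In each round $u$, their logits are therefore updated by the same map $\theta\mapsto\theta-\eta R_u\delta_ue^\theta$. So the logits in $\mathcal C$ remain equal, and $\pi_u(n)\le2/n$. For $n>2\eta$ the map is increasing on $(-\infty,\theta_u(n)]$, so by induction no logit in $\mathcal T$ exceeds $\theta_u(n)$. Thus $X_t(a)\ge\bar X_t\ge e^{-10}n^{-2h-2}$.

- *Quiet actions $a\le m$.* The martingale $\sum_{u<t}(X_u(a)I_u(a)-\delta_u)\mathbb 1\{X_u(a)\le5\}$ has second moment at most $5S$ up to time $\sigma$. So w.h.p. it stays above $-S/4$. If $X_u(a)\le5$ for all $u<t$, then (11) gives $X_t(a)\ge\eta d(a)(s_t-S/4)-2\ge1$. Otherwise $X_u(a)>5$ for some $u<t$, and $X_t(a)\ge5+A_t-A_u\ge1$.

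Hence $X_t(a)\ge n^{-2h-3}$ for every quiet action. On $\mathcal T$ we also have $X_t(a)\ge X_1(a)-2$, and together these give $X_t(a)\ge n^{-2h-3}X_1(a)/3$. By admissibility, the total quiet weight is at most $n^{2h+3}(n+3n^2)$. This proves (14).

**Step 3: many decoys enter the window with a head start.** Put $x=\gamma^3S$. Let $\tau$ be the first $t$ with $s_t\ge(1-\gamma)S$ or $t=\sigma$. We claim that w.h.p.
$$\mathcal B'=\{a\in\mathcal B:X_\tau(a)\le x\}\quad\text{has at least }n^{1/4}\text{ elements.} \tag{16}$$

For $t\le\tau$, define
$$\ell_t=(1-\gamma)S+x-s_t\ \ge\ x/2,\qquad u_t(a)=(c\ell_t-X_t(a))^+,\qquad F_t=\ell_t^{-\kappa}\sum_{a\in\mathcal B}u_t(a).$$
For $t<\tau$ we have $\Delta F_t=\ell_{t+1}^{-\kappa}\sum_{a\in\mathcal B}\omega_a$, where
$$\omega_a=\Delta u_t(a)+\lambda_tu_t(a),\qquad\lambda_t=1-\Big(1-\frac{\delta_t}{\ell_t}\Big)^\kappa\in\Big[\frac{\kappa\delta_t}{2\ell_t},\frac{\kappa\delta_t}{\ell_t}\Big].$$
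Fix $a$ and $t$, and drop them from the notation. By (10), $\mathbb E_t|\Delta u|\le L\delta$, so $\mathbb E_t|\omega|\le(L+\kappa)\delta$.

If $u=0$, then $\omega\ge0$. If $u\ge c^2\ell$, then $\mathbb E_t\omega\ge(\kappa c^2/2-L)\delta=\delta$.

Suppose instead that $0<u<c^2\ell$. Then $X\ge c\ell/2$, so $u\le2cX$ and $\pi=\delta/X=o(1)$. We have
$$\omega\ge\big[(u-\Delta X)^+-u\big]-c\delta .$$
The expectation of the bracket has three parts.

- With probability at least $\pi/4$, action $a$ is sampled with reward $+1$. The bracket is then $X(1-e^{-\eta(1-\pi)})\ge20cX$. This contributes at least $5c\delta$.
- If $a$ is sampled with reward $-1$, the bracket is at least $-u$. This contributes at least $-2c\delta$.
- If $a$ is not sampled, the bracket is at least $-\Delta X\ge-\eta\delta R_t-C\pi\delta$. All means are nonpositive, so this contributes at least $-C\pi\delta\ge-c\delta$.

So $\mathbb E_t\omega\ge c\delta$ in this case. In all cases $\mathbb E_t\omega\ge c'\,\mathbb E_t|\omega|$, and therefore $\mathbb E_t\Delta F_t\ge c'\,\mathbb E_t|\Delta F_t|$.

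A sampled decoy has $|\omega|\le c\ell+\kappa\delta$, and an unsampled one has $|\omega|\le(L+\kappa)\delta$. Since $|\mathcal B|\delta\le6$, we obtain $|\Delta F_t|\le Cx^{1-\kappa}$. On the other hand, $X_1\le1$ on $\mathcal B$ and $\gamma^{3\kappa}=n^{-1/6}$, so
$$F_1\ge\tfrac c2\sqrt n\,S^{1-\kappa}\ge\tfrac c2\,n^{1/3}x^{1-\kappa}.$$
By Lemma 6, w.h.p. $F_\tau\ge F_1/2$. Each decoy contributes at most $Cx^{1-\kappa}$ to $F_\tau$, so at least $n^{1/4}$ decoys have $u_\tau(a)>0$. On the event (12), $\tau$ lies in the window and $\ell_\tau\le x$. This proves (16).

**Step 4: the decoys take over before the window closes.** Condition on a history up to $\tau$ with $\nu:=|\mathcal B'|\ge n^{1/4}$. Let $\rho$ be the first $t\ge\tau$ at which one of the following holds:

1. $t=\sigma$.
2. The quiet actions have total weight above $n^{2h+6}$.
3. The decoys have total probability at least $1/2$.

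We show that w.h.p. $s_\rho-s_\tau\le\gamma S/2$. We may assume that $\rho>\tau$.

For $a\in\mathcal B'$, let $Y_t(a)=(x/X_t(a))^p$, stopped when it first falls below $1/4$. Call $a$ *live* before that time. Let $\Phi_t=\sum_{a\in\mathcal B'}Y_t(a)$, so that $\Phi_\tau\ge\nu$.

For $\tau\le t<\rho$, each decoy has probability at most $1/2$ and weight at most $n^{2h+6}$. Hence $Y_t(a)\le n^{p(2h+8)}\le1/\gamma$. It follows that $|\Delta\Phi_t|\le4/\gamma$, and that $\Phi_t\le e\nu/\gamma$ for $t\le\rho$.

Use $e^y\ge1+y+y^2/3$ for $|y|\le1$, together with $r(a)-J_t\ge-2g$ and $\mathbb E_t(\Delta\theta_t(a))^2\ge\eta^2\pi_t(a)/4$. For a live decoy this gives
$$\mathbb E_t\Delta Y_t(a)\ge Y_t(a)\pi_t(a)\Big(\frac{p^2\eta^2}{12}-2gp\eta\Big)=\frac{p^2\eta^2}{24}\,Y_t(a)\pi_t(a). \tag{17}$$
By (4), $\mathbb E_t\Delta\Phi_t\ge c'\,\mathbb E_t|\Delta\Phi_t|$. Since $\gamma\nu\to\infty$, Lemma 6 shows that w.h.p. $\Phi_t\ge\nu/2$ on $[\tau,\rho]$.

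Let $\rho'$ be the minimum of $\rho$ and the first $t\ge\tau$ with $\Phi_t<\nu/2$. Before $\rho'$, the live terms of $\Phi_t$ sum to at least $\nu/4$. Each live decoy has $\pi_t(a)\ge4^{-1/p}\delta_t/x$. So (17) gives $\mathbb E_t\Delta\Phi_t\ge c'\nu\delta_t/x$. By optional stopping and the upper bound on $\Phi$,
$$\mathbb E[s_{\rho'}-s_\tau]\le Cx/\gamma=C\gamma^2S .$$
Thus w.h.p. $\rho'=\rho$ and $s_\rho-s_\tau\le\gamma S/2$.

On all the events above, $s_\rho\le S-\gamma S/2+6/n<s_\sigma$. So $\rho<\sigma$, and $\rho$ lies in the window. By (14), the second stopping condition does not hold at $\rho$, so the third does. Finally, $s_\rho\ge S/2$ and $\delta_t\le6/n$ imply $\rho\ge n$. ∎

### B.3 Proof of Theorem 3

We fix the reward distributions in stages, starting from $m_0=0$. At stage $j$, apply Lemma 4 with $m=m_{j-1}$. Choose an admissible $n\ge j$ so large that $2/(\eta n^2)<1/j$ and the event
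$$E_j=\{\text{in some round }t\ge j\text{, the decoys chosen so far have total probability above }1/3\}$$
has probability greater than $1-2^{-j}$.

Record a finite history by its actions and the signs of its decoy rewards. Then $E_j$ is a countable disjoint union of such histories. Select finitely many of them with total probability greater than $1-2^{-j}$. Let $m_j\ge n$ bound all actions that they sample.

The probabilities of the selected histories, and the policies along them, depend continuously on the quiet rewards of the actions $a\le m_j$. They do not depend on the reward distributions of later actions. We may therefore lower the quiet rewards in $(m_{j-1},m_j]$ slightly, so that:

- they lie in $(-1/j,0)$;
- they differ from one another, from all earlier means, and from all possible decoy means;
- the selected histories still lie in $E_j$ and still have total probability greater than $1-2^{-j}$.

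Fix the actions up to $m_j$ permanently, and continue to stage $j+1$.

The resulting bandit has distinct means and $r^*=0$, and it satisfies $\mathbb P(E_j)>1-2^{-j}$ for every $j$. By Borel–Cantelli, almost surely $J_t\le-g/3$ infinitely often. ∎

## Appendix C: Miscellaneous Supporting Results

In Lemmas 5 and 6, $F$ is an adapted process and $\tau\le\rho$ are stopping times with $\tau<\infty$.

**Lemma 5 (Maximal inequality).** *Suppose that $F\ge0$ and $F_\tau\le f_0$. Suppose also that $\mathbb E_t\Delta F_t\le d_t$ for $\tau\le t<\rho$, where $d_t\ge0$ is adapted. Then for $x>0$,*
$$\mathbb P\Big(\sup_{\tau\le t\le\rho}F_t>x\Big)\le\frac1x\Big(f_0+\mathbb E\sum_{\tau\le t<\rho}d_t\Big).$$

*Proof.* Stop at the earliest of $\rho$, $\tau+T$ and the first passage above $x$. Apply optional stopping and Markov's inequality, and let $T\to\infty$. ∎

**Lemma 6 (Progress dominates noise).** *Suppose that $|\Delta F_t|\le b$ and $\mathbb E_t(\Delta F_t)^2\le b\,\mathbb E_t\Delta F_t$ for $\tau\le t<\rho$. Then, conditionally on the history up to $\tau$,*
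$$\mathbb P\Big(\inf_{\tau\le t\le\rho}(F_t-F_\tau)<-x\Big)\le e^{-x/b}.$$
*If instead $|\Delta F_t|\le b$ and $\mathbb E_t\Delta F_t\ge c'\,\mathbb E_t|\Delta F_t|$ with $c'\in(0,1]$, the same bound holds with $b/c'$ in place of $b$.*

*Proof.* Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, the process $e^{-(F_t-F_\tau)/b}$, stopped at $\rho$, is a nonnegative supermartingale. Apply Lemma 5. The second hypothesis implies the first with $b/c'$. ∎

**Lemma 7 (Low logits move slowly).** *Let $\ell(a)\le\theta_1(a)$ for all $a$, and let $V_t=\sum_a(\ell(a)-\theta_t(a))^+$. Then $V_1=0$ and*
$$\mathbb E_t|\Delta V_t|\le2\eta e^\eta\,\delta_t\sum_ae^{\ell(a)} .$$

*Proof.* The term for $a$ can change only if $\theta_t(a)<\ell(a)+\eta$. In that case $\pi_t(a)\le e^{\ell(a)+\eta}\delta_t$. Apply (3). ∎

**Lemma 8 (Logits flow toward better actions).** *Let $\varphi:\mathbb R\to[0,1]$ be nondecreasing and $(1/\varepsilon)$-Lipschitz, with $\varepsilon\le1$. Then $G_t=\sum_a\varphi(r(a))(\theta_t(a)-\theta_1(a))$ satisfies the first hypothesis of Lemma 6 with $b=\eta/\varepsilon$.*

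*Proof.* Write $\varphi_a=\varphi(r(a))$. Since $\Delta G_t=\eta\big(\varphi_{a_t}-\sum_a\pi_t(a)\varphi_a\big)R_t$, we have $|\Delta G_t|\le\eta$ and $\mathbb E_t(\Delta G_t)^2\le\eta^2\operatorname{Var}_{\pi_t}(\varphi)$. Moreover,
$$\mathbb E_t\Delta G_t=\frac\eta2\sum_{a,a'}\pi_t(a)\pi_t(a')(\varphi_a-\varphi_{a'})(r(a)-r(a'))\ge\eta\varepsilon\operatorname{Var}_{\pi_t}(\varphi).\qquad∎$$
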